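# Optimal level-by-level sample complexity of stochastic trilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trilevel stochastic gradient method of Giovannelli, Kent, and Vicente is guaranteed to find an $\epsilon$-stationary point after order $\epsilon^{-8}$ lower-level steps, under additional hypotheses on inverted stochastic Hessians. We drop those hypotheses and determine how many samples each level needs, up to absolute constants, for all sufficiently small $\epsilon$. If $\kappa_y$ and $\kappa_z$ are the middle-level and lower-level condition numbers, the three levels need order $\kappa_y^4\kappa_z^{14}\epsilon^{-4}$, $\kappa_y^7\kappa_z^{20}\epsilon^{-4}$, and $\kappa_y^7\kappa_z^{23}\epsilon^{-4}$ samples. One method attains the three counts simultaneously, and no randomized method can improve any of them. We also find the optimal counts when third-order derivatives or Hessians are unavailable, and show that the worst-case smoothness constant of the reduced objective has order $\kappa_y^3\kappa_z^{10}$.

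## 1 Introduction

In trilevel optimization, three decisions are taken in sequence, and each anticipates the optimal reactions that follow it. Tuning the hyperparameters of an adversarially trained model is a typical example. We study the unconstrained problem

$$
\min_x\; f(x):=f_1\big(x,y(x),z(x,y(x))\big),\tag{TLO}
$$

where

$$
y(x)=\arg\min_y\; \bar f(x,y),\qquad \bar f(x,y):=f_2(x,y,z(x,y)),\qquad z(x,y)=\arg\min_z f_3(x,y,z).
$$

The upper-level (UL) problem may be nonconvex. The middle-level (ML) and lower-level (LL) problems are strongly convex. Only noisy derivatives of $f_1,f_2,f_3$ are available, and we ask how often each function must be sampled to achieve $\mathbb E\|\nabla f\|\le\epsilon$.

### 1.1 Trilevel complexity in the literature

Sato et al. [14] gave a deterministic gradient method for multilevel problems. Giovannelli, Kent, and Vicente [7] introduced the trilevel stochastic gradient (TSG) method, which samples derivatives of $f_\ell$ up to order $\ell$. Their Theorem 3.1 bounds the average of $\mathbb E\|\nabla f\|^2$ by $\mathcal O(J/\sqrt I)$, where $I,J,K$ are the lengths of three nested loops and $K$ is at least of order $J^3I$. This amounts to order $\epsilon^{-8}$ LL steps. The theorem also assumes that inverted stochastic Hessians are bounded and have vanishing bias. Its authors ask how the computational burden is shared among the levels.

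Shen and Chen [15] obtain the rate $\epsilon^{-4}$ for general systems of coupled stochastic sequences under their own regularity hypotheses, without identifying optimal condition-number factors. Wang and Ma [16] track condition numbers for deterministic chains of responses in which no level anticipates the next. For (TLO), Guan and So [10] list even the order of the Lipschitz constant of $\nabla f$ as an open question.

**Bilevel optimization.** Much more is known for two levels; see [5, 6] for methods and [4, 9, 12, 13] for lower bounds. The closest result to ours is due to Zhang et al. [17]. With stochastic gradients alone, they show that the two noise terms in the optimal complexity are $\kappa^4\epsilon^{-4}$ and $\kappa^{11}\epsilon^{-6}$, up to logarithms. Bilevel results do not apply directly to (TLO), because the oracles do not provide unbiased derivatives of $\bar f$.

### 1.2 Contributions of this paper

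We prove matching upper and lower bounds for every entry of Table 1. Here $\Delta$ bounds the initial gap, and $\sigma_\ell^2$ bounds the variance at level $\ell$.

**Table 1.** Optimal number of calls to $f_\ell$, divided by $\Delta\sigma_\ell^2$, for small $\epsilon$.

| | Gradients only | Up to order two | Up to order three |
|---|---|---|---|
| $f_1$ | $\kappa_y^{4}\kappa_z^{14}\epsilon^{-4}$ | | |
| $f_2$ | $\kappa_y^{11}\kappa_z^{31}\epsilon^{-6}$ | $\kappa_y^{7}\kappa_z^{20}\epsilon^{-4}$ | |
| $f_3$ | $\kappa_y^{15}\kappa_z^{49}\epsilon^{-8}$ | $\kappa_y^{11}\kappa_z^{36}\epsilon^{-6}$ | $\kappa_y^{7}\kappa_z^{23}\epsilon^{-4}$ |

The diagonal is the oracle model of [7]. The powers of $\kappa_z$ are smaller than term-by-term estimates suggest. Such estimates bound $\nabla^2\bar f$ by order $\kappa_z^3$, but LL convexity forces order $\kappa_z^{5/2}$, through Glaeser's inequality [8]. We show that this order can be attained while $\bar f$ remains globally convex in $y$ and nearly flat at its minimizer.

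Several ingredients have precedents. Reusing a UL gradient until the iterate has moved a prescribed distance comes from [17], and correcting old gradients with sampled Hessians appears in [1]. Our lower bound follows the zero-chain framework of [2, 3]. Passing a hard function through a scalar inner variable appears in [12, 13], and multiscale chains appear in [13, 17]. The chain constructed here can be passed through two nested minimizations with bounded fourth derivatives and no logarithmic loss.

## 2 Trilevel optimization near an anchor point

Write $p=(x,y,z)$ and $p(x)=(x,y(x),z(x,y(x)))$. Vectors belonging to a block of variables are padded with zeros when needed, and $(\cdot)_z$ extracts the $z$ block. Contracting a derivative with all but one of its arguments gives a vector, written $\nabla^j f_\ell[u_1,\dots,u_{j-1}]$.

Let $w=(y,z,\lambda)$ and define the ML Lagrangian

$$
\mathcal L(p,\lambda)=f_2(p)+\lambda^\top\nabla_zf_3(p).
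$$

It satisfies $\nabla_w\mathcal L=0$ at $p=p(x)$ and $\lambda=\lambda(x):=-(\nabla^2_{zz}f_3)^{-1}\nabla_zf_2$. At this point, set

$$
M=\nabla^2_{ww}\mathcal L,\qquad (v,\nu)=-M^{-1}\nabla_wf_1,\qquad 
\mathcal J=\begin{pmatrix}\mathrm{Id}\\-M^{-1}\nabla^2_{wx}\mathcal L\end{pmatrix}.
$$

The vector $v$ has the dimension of $(y,z)$, and $\nu$ that of $z$. The matrix $\mathcal J$ is the Jacobian of $x\mapsto(p(x),\lambda(x))$. If $\Pi$ denotes its $p$ rows, then $\nabla f=\Pi^\top\nabla f_1$.

Now fix an *anchor* $x_a$ and put $p_a=p(x_a)$. Freeze $\lambda,v,\nu,\mathcal J,\Pi$, and $T=\nabla^3f_3$ at their anchor values, and define

$$
h_1(p)=\nabla f_1(p),\qquad h_2(p)=\nabla^2f_2(p)[v],\qquad h_3(p)=\nabla^3f_3(p)[v,\lambda],
$$

$$
E(\dot p,\dot\lambda)=\big(T[v,\dot\lambda]+T[\nu,\dot p],\;(T[v,\dot p])_z\big).
$$

Appendix A shows that

$$
\nabla f(x)=\nabla f(x_a)+\mathcal J^\top E\mathcal J(x-x_a)+\sum_{\ell=1}^3d_\ell(x)+\mathcal O(\|x-x_a\|^2),\tag{2.1}
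$$

where $d_\ell(x)=\Pi^\top\big(h_\ell(p(x))-h_\ell(p_a)\big)$. The linear term is cheap to estimate because it acts on a short vector. Each $d_\ell$ requires a large batch from $f_\ell$ only, and can be updated on its own schedule.

### 2.1 The anchored trilevel stochastic gradient method

Algorithm 1 moves the anchor every $m$ iterations and updates $d_\ell$ every $m_\ell$ iterations. A *plain $\tau$-estimate* is a mini-batch estimate of a derivative with accuracy of order $\tau$, formed by finite differences when necessary. It is specified in Appendix B, together with the inner solvers.

> **Algorithm 1: Anchored TSG (ATSG)**
>
> **Input:** $p^0=(x^0,y^0,z^0)$ and the parameters in (3.2).
>
> **For** $i=0,\dots,I-1$, with $j=i\bmod m$:
>
> 1. If $j=0$, set $x_a=x^i$ and $\hat d_1=\hat d_2=\hat d_3=0$. Compute approximations $\hat p_a,\hat\lambda,\hat v,\hat\nu,\hat g_a,\hat h_{\ell,a}$ of $p_a,\lambda,v,\nu,\nabla f(x_a),h_\ell(p_a)$ with error $\mathcal O(\delta)$.
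> 2. Compute $\hat p\approx\hat p_a+\Pi(x^i-x_a)$.
> 3. For each $\ell$ such that $j$ is a positive multiple of $m_\ell$, draw a plain $\tau_\ell$-estimate $\hat h_\ell$ of $h_\ell(\hat p)$, using $\hat v,\hat\lambda$ in place of $v,\lambda$. Compute $\hat d_\ell\approx\Pi^\top(\hat h_\ell-\hat h_{\ell,a})$.
> 4. Compute $g^i\approx\hat g_a+\mathcal J^\top E\mathcal J(x^i-x_a)+\sum_\ell\hat d_\ell$.
> 5. Set $x^{i+1}=x^i-\alpha g^i/\|g^i\|$, with no move if $g^i=0$.

In Steps 2–4, the product of a matrix with a vector $s$ is computed with error $\mathcal O(\sqrt\delta)\|s\|$.

## 3 Convergence analysis of the ATSG method

Norms are Euclidean or operator norms, and $c,C$ are positive absolute constants. The notation $\mathcal O$ hides factors polynomial in $\kappa_y,\kappa_z,\Delta,\sigma_1,\sigma_2,\sigma_3$. The notation $\widetilde{\mathcal O}$ also hides logarithms of these quantities, of $1/\epsilon$, and of the distance $R$ below. Nothing hidden depends on the dimensions.

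### 3.1 Assumptions on the problem and the oracles

**Assumption 3.1 (Smoothness).** For $1\le j\le\ell\le3$, the derivative $\nabla^jf_\ell$ exists and is $1$-Lipschitz. Moreover, $\|\nabla_{(y,z)}f_1\|\le1$ and $\|\nabla_zf_2\|\le1$.

The value $1$ is a normalization, obtained by rescaling each $f_\ell$. In [7], $f_1$ and $f_2$ are assumed Lipschitz in all variables. We retain only partial gradient bounds, since a Lipschitz $f_2$ would make $\bar f$ Lipschitz and rule out global strong convexity.

**Assumption 3.2 (Strong convexity and initialization).** For some $\kappa_y,\kappa_z\ge1$, the function $f_3$ is $1/\kappa_z$-strongly convex in $z$, and $\bar f$ is $1/\kappa_y$-strongly convex in $y$. Also, $f(x^0)-\inf f\le\Delta$ with $\Delta>0$, and $\|p^0-p(x^0)\|\le R$.

**Assumption 3.3 (Stochastic oracles).** Level $\ell$ has an order $q_\ell\in\{1,\dots,\ell\}$. A call specifies $p$, an order $1\le j\le q_\ell$, and unit vectors $u_1,\dots,u_{j-1}$. It returns an estimate of $\nabla^jf_\ell(p)[u_1,\dots,u_{j-1}]$ that, conditionally on the past, is unbiased with mean squared error at most $\sigma_\ell^2$.

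The oracles of [7] satisfy this assumption with $q_\ell=\ell$. We need no counterpart of Assumptions 3.5 and 3.6 of [7], which concern inverted stochastic Hessians.

### 3.2 Convergence of the ATSG method

Define

$$
P=22\kappa_y\kappa_z^{7/2},\qquad W_1=1,\qquad W_2=4\kappa_y\kappa_z^2,\qquad W_3=4\kappa_y\kappa_z^3,\qquad L=15P^2W_3,
$$

$$
e_\ell=2(\ell-q_\ell+1),\qquad 
\mathcal N_\ell=\frac{\Delta\sigma_\ell^2}{W_\ell}\left(\frac{PW_\ell}{\epsilon}\right)^{e_\ell+2}.\tag{3.1}
$$

Expanding $\mathcal N_\ell$ gives Table 1. With a sufficiently large absolute constant $C_1$, choose

$$
\begin{gathered}
\alpha=\frac{\epsilon}{4L},\qquad I=\Big\lceil\frac{4\Delta}{\alpha\epsilon}\Big\rceil,\qquad 
\delta=\frac{\epsilon}{(\kappa_y+\kappa_z)^{C_1}},\qquad m=\Big\lceil\frac{\sqrt\delta}{\alpha}\Big\rceil,\\
m_\ell=\Big\lceil\frac{\epsilon}{60P^2W_\ell\alpha}\Big\rceil,\qquad \tau_\ell=\frac{\epsilon}{720PW_\ell}.
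\end{gathered}\tag{3.2}
$$

**Theorem 3.1 (Convergence of ATSG).** Under Assumptions 3.1–3.3, for every $\epsilon\in(0,1]$, Algorithm 1 satisfies

$$
\frac1I\sum_{i=0}^{I-1}\mathbb E\|\nabla f(x^i)\|\le\epsilon.
$$

For each $\ell=1,2,3$, its number of calls to level $\ell$ is at most

$$
C\mathcal N_\ell+\widetilde{\mathcal O}(\epsilon^{-e_\ell-3/2}).\tag{3.3}
$$

A version with at most logarithmically many restarts returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, and its expected counts obey (3.3).

The proof is in Appendix C. When $\sigma_\ell>0$, the second term in (3.3) is of lower order in $\epsilon$ than the first.

### 3.3 Optimality of the ATSG method

**Theorem 3.2 (Matching lower bounds).** Fix $\ell$, the oracle orders, $\kappa_y,\kappa_z\ge16$, and $\Delta,\sigma_\ell>0$. There is an $\epsilon_0>0$, with $1/\epsilon_0$ polynomial in $\kappa_y,\kappa_z,1/\Delta,1/\sigma_\ell$, for which the following holds.

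For every $\epsilon\le\epsilon_0$ and every integer $N$, there is a finite family of problems of common dimensions that satisfy Assumptions 3.1–3.3 with $p^0=0$ and $R=1$. Any randomized algorithm that makes at most $N$ calls in total, and achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ throughout this family, makes at least $c\mathcal N_\ell$ expected calls to level $\ell$ on some member. The oracles of the other two levels are exact.

The proof is in Appendix D. The budget $N$ affects only the dimensions, so additional work at the other levels cannot replace samples of $f_\ell$.

**Corollary 3.3 (Smoothness of $f$).** Under Assumptions 3.1–3.2, $\nabla f$ is $C\kappa_y^3\kappa_z^{10}$-Lipschitz. For all $\kappa_y,\kappa_z\ge16$, there is a problem whose Lipschitz constant is at least $c\kappa_y^3\kappa_z^{10}$.

**Remark 3.1.** With the oracles of [7] and equal variances, the optimal counts are in the proportions $1:\kappa_y^3\kappa_z^6:\kappa_y^3\kappa_z^9$. Thus the LL needs order $\kappa_z^3$ calls per ML call, independently of $\epsilon$ and $\kappa_y$. In [7, Theorem 3.1], the number of LL steps per ML step grows as $\epsilon^{-4}$.

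## 4 Conclusion

We have determined the leading-order sample complexity of each level of (TLO) in terms of the accuracy, the gap, the noise, and both condition numbers. The bounds match only below an inverse-polynomial accuracy threshold, whereas the bilevel bounds of [17] hold over a range independent of conditioning. The method uses the problem constants and has not been tested numerically. Sharp bounds at moderate accuracy, and the condition-number exponents for four or more levels, remain open.

# Technical Appendices

## A Sensitivity bounds and derivation of the expansion

**Lemma A.1.** We have $\|\nabla^2\bar f\|\le10\kappa_z^{5/2}$. At every $x$,

$$
\|\Pi\|\le P,\qquad \|\lambda\|\le\kappa_z,\qquad \|v\|\le W_2,\qquad \|M^{-1}\|=\mathcal O(1).
$$

**Proof.** Work at a point where $z=z(x,y)$. Put $H=\nabla^2_{zz}f_3$, $T=\nabla^3f_3$, and $\lambda=-H^{-1}\nabla_zf_2$, so that $\|\lambda\|\le\kappa_z$. Let $Z$ be the Jacobian of $(x,y)\mapsto(x,y,z(x,y))$. Implicit differentiation gives $Zs=(s,H^{-1}r')$ with $\|r'\|\le\|s\|$. In particular, $\|Z\|\le2\kappa_z$.

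For unit vectors $r$ and $d$, let $u=H^{-1}r$ and $\varphi(t)=u^\top\nabla^2_{zz}f_3(p+td)u$. Then $\varphi\ge0$, $\varphi(0)\le\kappa_z$, and $\varphi'$ is $\kappa_z^2$-Lipschitz. Hence

$$
0\le\kappa_z+t\varphi'(0)+\kappa_z^2t^2/2\quad\text{for all }t,
$$

which gives $|\varphi'(0)|\le\sqrt2\kappa_z^{3/2}$. The symmetric bilinear form $(r,r')\mapsto T[H^{-1}r,H^{-1}r',d]$ therefore has norm at most $\sqrt2\kappa_z^{3/2}$. Splitting $Zs$ into its two blocks yields

$$
\|T[H^{-1}r,Zs]\|\le3\kappa_z^{3/2}\|r\|\|s\|.\tag{A.1}
$$

Consequently, $S:=\nabla^2_{pp}\mathcal L=\nabla^2f_2+T[\lambda]$ satisfies $\|SZ\|\le5\kappa_z^{3/2}$.

Differentiate $\bar f(x,y)=\mathcal L(x,y,z(x,y),\lambda)$ twice with $\lambda$ held fixed. Since $\nabla_z\mathcal L=0$ at our point, we get $\nabla^2\bar f=Z^\top SZ$, whose norm is at most $10\kappa_z^{5/2}$. The Jacobian $Y$ of $x\mapsto(x,y(x))$ thus satisfies

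$$
\|Y\|\le11\kappa_y\kappa_z^{5/2}=P/(2\kappa_z),
$$

and $\Pi=ZY$ has norm at most $P$.

The system $M(s,s')=(r,r')$ reads

$$
(Ss+\nabla^2f_3[s'])_{(y,z)}=r,\qquad (\nabla^2f_3[s])_z=r'.
$$

Let $Z_y$ denote the $y$ columns of $Z$. Since $Z_y^\top\nabla^2f_3[s']=0$, elimination gives

$$
s=Z_ys_y+H^{-1}r',\qquad \nabla^2_{yy}\bar f\,s_y=Z_y^\top(r-SH^{-1}r'),\qquad Hs'=(r-Ss)_z.
$$

This proves that $M$ is invertible with $\|M^{-1}\|=\mathcal O(1)$. Taking $r=-\nabla_{(y,z)}f_1$ and $r'=0$, we obtain

$$
v=Z_yv_y,\qquad \|v_y\|\le2\kappa_y\kappa_z,\qquad \|H\nu\|\le11\kappa_y\kappa_z^{5/2}.\tag{A.2}
$$

In particular, $\|v\|\le W_2$. $\square$

**Lemma A.2.** Expansion (2.1) holds uniformly in $x$ and $x_a$. Each $d_\ell$ is $P^2W_\ell$-Lipschitz, and $\nabla f$ is $L$-Lipschitz.

**Proof.** By Lemma A.1, $h_\ell$ is $W_\ell$-Lipschitz, which gives the claim about $d_\ell$. On $\{\|\lambda\|\le2\kappa_z\}$, the matrix $\nabla^2\mathcal L$ is bounded and Lipschitz with constants $\mathcal O(1)$. The same therefore holds for $x\mapsto\mathcal J(x)$.

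Keep $(v,\nu)$ frozen, evaluate everything else at $(p(x),\lambda(x))$, and define

$$
\begin{aligned}
\Gamma(x)&=\nabla_{(p,\lambda)}f_1+\nabla^2\mathcal L\,(v,\nu)\\
&=\big(\nabla f_1+\nabla^2f_2[v]+\nabla^3f_3[v,\lambda(x)]+\nabla^2f_3[\nu],\;(\nabla^2f_3[v])_z\big).
\end{aligned}
$$

Differentiating $\nabla_w\mathcal L=0$ shows that $\mathcal J(x)^\top\nabla^2\mathcal L\,(v,\nu)=0$. Thus $\nabla f(x)=\mathcal J(x)^\top\Gamma(x)$. The $w$ block of $\Gamma(x_a)$ vanishes, so $\mathcal J(x)^\top\Gamma(x_a)=\nabla f(x_a)$ for every $x$. Since $\Gamma$ is $\mathcal O(1)$-Lipschitz,

$$
\nabla f(x)-\nabla f(x_a)=\mathcal J(x_a)^\top(\Gamma(x)-\Gamma(x_a))+\mathcal O(\|x-x_a\|^2).
$$

Lipschitz continuity of $\nabla^3f_3$ and of $\mathcal J(\cdot)$ gives

$$
\Gamma(x)-\Gamma(x_a)=\Big(\sum_\ell\big(h_\ell(p(x))-h_\ell(p_a)\big),\,0\Big)+E\mathcal J(x_a)(x-x_a)+\mathcal O(\|x-x_a\|^2).
$$

These two identities prove (2.1).

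Let $(\dot p,\dot\lambda)=\mathcal Js$ for a unit vector $s$. Then $\dot p=ZYs$, and differentiating $\nabla_z\mathcal L=0$ gives $H\dot\lambda=-(SZYs)_z$. By (A.1) and (A.2),

$$
|T[v,\dot\lambda,\dot p]|\le15\kappa_y\kappa_z^3P^2,\qquad |T[\nu,\dot p,\dot p]|\le17\kappa_y\kappa_z^3P^2.
$$

The matrix $E$ is symmetric, with quadratic form $2T[v,\dot\lambda,\dot p]+T[\nu,\dot p,\dot p]$. Hence $\|\mathcal J^\top E\mathcal J\|\le12P^2W_3$, and (2.1) implies

$$
\|\nabla f(x)-\nabla f(x_a)\|\le L\|x-x_a\|+\mathcal O(\|x-x_a\|^2).
$$

Subdividing the segment from $x_a$ to $x$ removes the remainder. $\square$

## B Stochastic estimates and inner solvers

**Lemma B.1.** Let $\tau\in(0,1]$ and $j\le\ell$, and consider the target $\nabla^jf_\ell(p)[u_1,\dots,u_{j-1}]$. Put $U=\prod_i\|u_i\|$.

(a) A *plain $\tau$-estimate*, with root mean squared error at most $3\tau U$, costs at most $C(1+\sigma_\ell^2\tau^{-e_\ell})$ calls to level $\ell$.

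(b) From $k$ plain estimates one obtains a *robust $\tau$-estimate*, whose error is at most $18\tau U$ with probability at least $1-e^{-k/8}$.

Both statements hold conditionally on the past.

**Proof.** Normalize the directions and set $s=\max\{j-q_\ell,0\}\le2$. Take the $s$-fold forward difference quotient, with step $\tau$ along $u_1,\dots,u_s$, of the oracle of order $j-s$ applied to the remaining directions. Its mean is an average of the target over points within $2\tau$ of $p$, so its bias is at most $2\tau$. Its variance is at most $4\sigma_\ell^2\tau^{-2s}\le4\sigma_\ell^2\tau^{2-e_\ell}$. Averaging $1+\lfloor4\sigma_\ell^2\tau^{-e_\ell}\rfloor$ copies proves (a).

For (b), use the standard majority selection (see [11]). Each plain estimate is within $6\tau$ of the target with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half are within this distance with probability at least $1-e^{-k/8}$. Return an estimate lying within $12\tau$ of more than half of the estimates, or any estimate if there is none. On the preceding event, such an estimate exists and has error at most $18\tau$. $\square$

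**Lemma B.2.** Provided that all robust estimates meet their error bounds, Step 1 of Algorithm 1 can be performed with $\widetilde{\mathcal O}(1)$ robust $\delta$-estimates. Each matrix product in Steps 2–4 can be performed with $\widetilde{\mathcal O}(1)$ robust $\sqrt\delta$-estimates. These counts are deterministic, and the constants in the error bounds are polynomials in $\kappa_y,\kappa_z$ that do not depend on $C_1$.

**Proof.** *Linear systems.* Let $A$ be symmetric with $\|A\|,\|A^{-1}\|\le\Lambda=\mathcal O(1)$. Suppose that $As$ can be computed with error $\mathcal O(\tau)\|s\|$, where $\delta\le\tau\le\sqrt\delta$. Starting at zero, iterate

$$
s\leftarrow s-\Lambda^{-2}A(As-r)
$$

with these inexact products. The error $\mathsf e=\|s-A^{-1}r\|$ obeys

$$
\mathsf e^+\le(1-\Lambda^{-4})\mathsf e+\mathcal O(\tau)(\mathsf e+\|r\|).
$$

For $C_1$ large, the total coefficient of $\mathsf e$ is at most $1-\Lambda^{-4}/2$. Thus $\widetilde{\mathcal O}(1)$ iterations give error $\mathcal O(\tau)\|r\|$.

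*The anchor.* Given $(x_a,y)$, run gradient descent on $f_3$ from $z^0$, with unit step and robust $\delta$-estimates. It converges linearly to within $\mathcal O(\delta)$ of $z(x_a,y)$. A linear solve with $\nabla^2_{zz}f_3$ then gives the multiplier, and hence $\nabla_y\bar f=\nabla_y\mathcal L$, with error $\mathcal O(\delta)$.

Use these gradients to minimize $\bar f(x_a,\cdot)$ from $y^0$, with step $1/(10\kappa_z^{5/2})$. This iteration also converges linearly to within $\mathcal O(\delta)$ of its solution. Since $\|x_a-x^0\|\le I\alpha=\mathcal O(1/\epsilon)$, all initial distances in both loops are $\mathcal O(R+1/\epsilon)$. Both loops therefore have length $\widetilde{\mathcal O}(1)$, and a final LL solve gives $\hat p_a$ and $\hat\lambda$.

*Products.* A product with a block of $\nabla^2\mathcal L$ is a sum of targets covered by Lemma B.1. Evaluating them at $(\hat p_a,\hat\lambda)$ adds an error $\mathcal O(\delta)$ per unit length of the input. Combined with the linear solver, this gives products with $M^{-1}$, $\mathcal J$, and $\mathcal J^\top$, and hence with $\Pi$ and $\Pi^\top$. Taking $\tau=\delta$ yields $\hat v,\hat\nu,\hat g_a$, and then $\hat h_{\ell,a}$. Products with $E$ are now also sums of such targets. Taking $\tau=\sqrt\delta$ gives the products in Steps 2–4. $\square$

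## C Proof of Theorem 3.1

**Failure probability.** Every iterate satisfies

$$
\|\nabla f(x^i)\|\le G:=\sqrt{2L\Delta}+LI\alpha=\mathcal O(1/\epsilon).
$$

The algorithm uses $\widetilde{\mathcal O}(\epsilon^{-2})$ robust estimates. Let $\mathcal E$ be the event that all of them meet their error bounds. A logarithmic $k$ in Lemma B.1 ensures that $\mathbb P(\mathcal E^c)\le\epsilon/(10G)$.

**Error of the direction.** Work on $\mathcal E$. At every iteration, $\|x^i-x_a\|\le(m-1)\alpha\le\sqrt\delta$. Therefore $\hat p=p(x^i)+\mathcal O(\delta)$.

Suppose that $\hat d_\ell$ is updated at iteration $i$, and let $n_\ell$ be the error of the plain estimate relative to its own target. Then

$$
\hat h_\ell-\hat h_{\ell,a}=h_\ell(p(x^i))-h_\ell(p_a)+n_\ell+\mathcal O(\delta).
$$

This vector has norm at most $\|n_\ell\|+\mathcal O(\sqrt\delta)$. Lemma B.2 gives, for $C_1$ large,

$$
\|\hat d_\ell-d_\ell(x^i)\|\le2P\|n_\ell\|+\mathcal O(\delta).
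$$

At an anchor, the same bound holds with $n_\ell=0$. While an estimate is being reused, $d_\ell$ changes by at most $P^2W_\ell(m_\ell-1)\alpha\le\epsilon/60$. By (2.1), and with $C_1$ large enough that the $\mathcal O(\delta)$ terms total at most $\epsilon/20$,

$$
\|g^i-\nabla f(x^i)\|\le\frac\epsilon{10}+2P\sum_\ell\|n_\ell\|,
$$

where each $n_\ell$ refers to the latest update.

If all robust estimates preceding an update have succeeded, the product of the norms of its directions is at most $2W_\ell$. This event is determined before the batch is drawn, and it contains $\mathcal E$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\|n_\ell\|]\le6W_\ell\tau_\ell$, and

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|g^i-\nabla f(x^i)\|\big]\le3\epsilon/20.
$$

**Telescoping.** By $L$-smoothness, the normalized step satisfies

$$
f(x^{i+1})\le f(x^i)-\alpha\|\nabla f(x^i)\|+2\alpha\|g^i-\nabla f(x^i)\|+L\alpha^2/2.
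$$

Sum this inequality on $\mathcal E$, and use the bound $G$ on $\mathcal E^c$. We obtain

$$
\frac1I\sum_i\mathbb E\|\nabla f(x^i)\|\le\frac\epsilon4+\frac{3\epsilon}{10}+\frac\epsilon8+\frac\epsilon{10}<\epsilon.
$$

**Counting calls.** There are at most $I/m_\ell\le1+240\Delta P^2W_\ell/\epsilon^2$ updates of $\hat d_\ell$. Their plain estimates cost $C\mathcal N_\ell+\mathcal O(\epsilon^{-e_\ell})$ calls, all to level $\ell$.

There are at most $1+I\alpha/\sqrt\delta=\mathcal O(\epsilon^{-3/2})$ anchors, each costing $\widetilde{\mathcal O}(\epsilon^{-e_\ell})$ calls to level $\ell$. The remaining matrix products cost $\widetilde{\mathcal O}(\epsilon^{-2-e_\ell/2})$ such calls in total. Since $e_\ell\ge2$, this proves (3.3).

**Mean-square guarantee.** Run ATSG with accuracy $\epsilon/16$ and select one of $x^0,\dots,x^{I-1}$ uniformly. Use Step 1 to estimate its gradient with error at most $\epsilon/8$. Accept the point if the estimated norm is at most $3\epsilon/8$, and otherwise restart from $p^0$.

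By Markov's inequality, the selected point has gradient norm at most $\epsilon/4$ with probability at least $3/4$. Each round is therefore accepted with conditional probability at least $1/2$, so the expected number of rounds is at most two. Unless its test failed, an accepted point has gradient norm at most $\epsilon/2$.

Stop after logarithmically many rounds, returning $x^0$ if none was accepted. With logarithmic $k$, the probability of a failed test or of no acceptance is at most $\epsilon^2/(2G^2)$, where $G$ is the bound for these runs. Thus $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2/4+\epsilon^2/2$. $\square$

## D Proofs of Theorem 3.2 and Corollary 3.3

Auxiliary notation is local to this appendix, and $\mathcal O$ hides only polynomials in $\kappa_y,\kappa_z$. Every requirement that $\epsilon$ be small is of the form allowed in Theorem 3.2.

Fix smooth nondecreasing functions $\theta,\vartheta,\beta,\chi$ on $\mathbb R$, each with compactly supported derivative, such that:

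- $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$;
- $\vartheta=0$ on $(-\infty,1/2]$ and $\vartheta'\ge4$ on $[1,2]$;
- $\beta\ge0$, and $\beta'\ge4$ on $[-1,2]$;
- $\chi(s)=s$ on $[-1,1]$.

Put $\psi=1-\theta$ and $c_*=\sup(\beta+\vartheta)$.

### D.1 A multiscale chain

Take a complete binary tree of height $n$, with $2^n$ leaves at height zero. Number its nodes in post-order: first subtree, second subtree, then parent. Set

$$
r_h=(3/2)^h,\qquad \rho_h=(7/4)^h,\qquad K_0=c_*,\qquad K_h=2K_{h-1}+c_*\rho_h\le8c_*2^h.
$$

The variable is $u=(u_0,\dots,u_n)$, with $u_h\in\mathbb R^d$ and $d>2^n$. Let $\pi$ map the nodes of each height injectively into $\{1,\dots,d\}$, and let $B\ge1$. For a node $v$ of height $h$, define

$$
t_v(u)=\psi\!\left(\frac{\|u_h\|^2}{B^2r_h^2}\right)\frac{u_{h,\pi(v)}}{r_h}.
$$

For a leaf, put $V_v=g_v=\beta(t_v)$. For a node of height $h\ge1$ with children $v_1,v_2$, put

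$$
\begin{aligned}
g_v&=2K_{h-1}\theta(t_v)+\rho_h\big(\theta(t_{v_2})\beta(t_v)+\vartheta(t_v)\big),\\
V_v&=g_v+\psi(t_v)\big(V_{v_1}+\theta(t_{v_1})V_{v_2}\big).
\end{aligned}
$$

Unrolling the recursion gives $V:=V_{\rm root}=\sum_hV^h$, where

$$
V^h=\sum_{v\text{ of height }h}\omega_vg_v,\qquad 
\omega_{\rm root}=1,\qquad \omega_{v_1}=\omega_v\psi(t_v),\qquad \omega_{v_2}=\omega_{v_1}\theta(t_{v_1}).
$$

**Lemma D.1.**

(a) We have $0\le V\le8c_*2^n$, and $V$ is nondecreasing in every $t_v$. If all $t_v\ge-1$ and $t_{\rm root}<2$, then some node $w$, of height $h$, satisfies $t_w<2$ and $\partial V/\partial t_w\ge4\rho_h$.

(b) The function $V^h$ depends only on blocks with index at least $h-1$. For $0\le j\le4$, it satisfies $\|\nabla^jV^h\|\le C2^hr_h^{-j}$.

(c) Suppose that node $i+1$ is a leaf and $t_v(u)\le1/4$ for all $v>i$. Near $u$, the functions $V^h$ with $h\ge1$ depend only on $t_1,\dots,t_i$, and $V^0$ depends only on $t_1,\dots,t_{i+1}$.

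**Proof.** (a) Induction gives $0\le V_v\le K_h$. Monotonicity follows because $V_{v_1}+\theta(t_{v_1})V_{v_2}\le2K_{h-1}$.

We prove the last assertion for each subtree whose root $v$ has $t_v<2$. For a leaf, take $w=v$. For an internal node, take $w=v$ if $t_v\ge1$, using $\vartheta'$, or if $t_{v_2}\ge2$, using $\beta'$. Otherwise $\psi(t_v)=1$ and $t_{v_2}<2$. Apply the induction hypothesis to $v_2$ if $t_{v_1}\ge2$, and to $v_1$ if not. The chosen subtree enters $V_v$ with coefficient one, and all other contributions to the derivative are nonnegative.

(b) The dependence on the blocks is immediate. Fix $u$ and $h$, and write

$$
[g]=\sum_{j=0}^4r_h^j\|\nabla^jg(u)\|/j!.
$$

The Leibniz rule gives $[g\tilde g]\le[g][\tilde g]$. For a node of height $k$, we have $\|\nabla^jt_v\|\le Cr_k^{-j}$ for $1\le j\le4$, uniformly in $B$ and $d$. Thus $[g_v]\le C2^h$ at height $h$.

Put $\bar\omega_v=\omega_v\psi(t_v)$. Passing from $v$ to its children multiplies $\bar\omega_v$ by $\psi(t_{v_1})$ and by $\theta(t_{v_1})\psi(t_{v_2})$, respectively. These factors are nonnegative and sum to at most one. For children of height $k>h$, it follows that

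$$
[\bar\omega_{v_1}]+[\bar\omega_{v_2}]\le(1+Cr_h/r_k)[\bar\omega_v].
$$

The product $\prod_{k>h}(1+Cr_h/r_k)$ is bounded by an absolute constant. Hence the sum of $[\omega_v]$ over height $h$ is at most $C$, and $[V^h]\le C2^h$.

(c) For $v>i$, both $\theta(t_v)$ and $\vartheta(t_v)$ vanish near $u$, so $t_v$ can enter only through $\beta(t_v)$. For every $v>1$, this term is multiplied by $\theta(t_{v-1})$. Indeed, if $v$ is internal, its second child is $v-1$. If $v$ is a leaf, it is the first node of a second subtree whose sibling has root $v-1$, so $\omega_v$ contains this factor. Only $\beta(t_{i+1})$ can therefore survive, and it occurs only in $V^0$. $\square$

### D.2 Inner problems with the largest sensitivity

Let $U=(X,Y)$, where $X$ and $Y$ have equal dimension. Choose a smooth function $\phi$ that vanishes on $[0,1]$, with $\phi''>0$ on $(1,4)$ and $\phi''=0$ elsewhere. Define

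$$
\Phi(U)=\delta_0\big(C_0\phi(\|U\|)-\psi(\|U\|^2/4)X^\top Y\big).
$$

The function $\phi(\|U\|)$ is convex, and its Hessian is uniformly positive definite on $2\le\|U\|\le3$. Outside this shell, the second term has zero $YY$ Hessian. Thus $\Phi$ is convex in $Y$ for a large absolute constant $C_0$. Also, $\Phi=-\delta_0X^\top Y$ on the unit ball.

With $\langle U\rangle=(1+\|U\|^2)^{1/2}$, we have $\|\nabla^j\Phi\|\le C\delta_0\langle U\rangle^{1-j}$ for $0\le j\le4$. Set

$$
\gamma(U,s)=\tfrac12(\|U\|^2+s^2)+\psi(s^2/\langle U\rangle^2)\big(\tfrac12\Phi(U)^2-s\Phi(U)\big).
$$

On the support of the cutoff, $|s|\le\sqrt2\langle U\rangle$, and the $j$th derivative of the cutoff is at most $C\langle U\rangle^{-j}$. The last term of $\gamma$ therefore has $j$th derivative at most $C\delta_0\langle U\rangle^{2-j}$.

Fix an absolute constant $\delta_0\in(0,1]$ so that this bound is at most $1/2$ for $j=2,3,4$, and so that $|\Phi|\le\langle U\rangle/2$. Then $\gamma$ is $1/2$-strongly convex. Near the graph $s=\Phi(U)$, it equals $\frac12\|U\|^2+\frac12(s-\Phi(U))^2$.

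Put $a=\kappa_y/4$ and $b=\kappa_z/4$. Split the variables as

$$
x=(x',x''),\qquad y=(y',y_0),\qquad z=(\xi,\zeta,s_1,s_2,s_3),
$$

where $x',y',\xi,\zeta$ have equal dimension and $y_0,s_1,s_2,s_3$ are scalars. Define

$$
\begin{aligned}
f_3^0&=b^{-2}\gamma\big(\sqrt b\,(\xi,\zeta),\sqrt b\,s_1\big)+\frac{s_2^2+s_3^2}{2b}-\frac{x'^\top\xi+y'^\top\zeta+y_0s_2}{4},\\
f_2^0&=\frac{\|y\|^2}{2a}+\frac{s_1+s_3}{2}.
\end{aligned}
$$

Since $a,b\ge4$, their derivatives of orders two through four have norm at most $3/4$, as does $\nabla_zf_2^0$. The function $f_3^0$ is $2/\kappa_z$-strongly convex in $z$. Its $z$ gradient vanishes at

$$
(\xi,\zeta,s_2)=\tfrac b4(x',y',y_0),\qquad s_1=b^{-1/2}\Phi\big(b^{3/2}(x',y')/4\big),\qquad s_3=0.\tag{D.1}
$$

The resulting ML objective is

$$
\bar f^0=\frac{\|y\|^2}{2a}+\frac{1}{2\sqrt b}\Phi\big(b^{3/2}(x',y')/4\big),
$$

which is $4/\kappa_y$-strongly convex in $y$. Its minimizer has $y_0=0$. For $\|x'\|\le1/(ab^4)$, direct substitution shows that it has $y'=\delta_0ab^{5/2}x'/32$. Hence the optimal $\zeta$ satisfies

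$$
\zeta(x')=P_0x'\quad\text{for }\|x'\|\le1/(ab^4),\qquad P_0:=\delta_0ab^{7/2}/128\ge cP.\tag{D.2}
$$

By Lemma A.1, the map $\zeta(\cdot)$ is globally $P$-Lipschitz.

### D.3 Placing the chain at level $\ell$

Let $\mu_2=8/(ab^2)$ and $\mu_3=1/(2b)$. With a small absolute constant $c_0$, set

$$
A=c_0\Big/\prod_{k=2}^\ell\mu_k,\qquad \eta=\frac{4\epsilon}{AP_0},\qquad \tau=\min\Big\{\frac12,\frac1{4AP_0^2}\Big\}.
$$

Then $cW_\ell\le A\le CW_\ell$. Let $n$ be the largest integer with $8c_*A\eta^22^n\le\Delta$. Let $h_0\ge0$ be the smallest integer with

$$
(7/6)^{h_0}\ge P_0,\qquad A(8/9)^{h_0}\le c_0.\tag{D.3}
$$

We have $2^{h_0}=\mathcal O(1)$, and $n>h_0$ for small $\epsilon$.

Split $u=(u',u'')$ into the blocks $h\le h_0$ and $h>h_0$. Choose the dimensions of the variables accordingly, and substitute $u=(\zeta,x'')/\eta$. Put

$$
Q'(u')=\tfrac12\sum_{h\le h_0}(7/9)^h\|u_h\|^2,\qquad Q''(u'')=\tfrac12\sum_{h>h_0}(7/9)^h\|u_h\|^2.
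$$

Let $D\ge1$, with $D=\mathcal O(1)$, be the number fixed in Lemma D.2 below. Use the indices $h\in\{0,\dots,h_0,*\}$, with $r_*=D$, and define

$$
G_{1,h}=-A\eta^2V^h(u)\quad(h\le h_0),\qquad G_{1,*}=A\eta^2D^2\chi(Q'(u')/D^2).
$$

Writing $G_k=\sum_hG_{k,h}$, define for $2\le k\le\ell$

$$
G_{k,h}=-4\mu_k\,\eta r_h\,\chi\!\left(\frac{s_k}{\eta r_h}\right)G_{k-1,h}+\mathbf 1_{\{h=0\}}\,4\mu_kG_{k-1}^2.
$$

This construction completes a square:

$$
\mu_ks_k^2+G_k=\mu_k(s_k-2G_{k-1})^2\qquad\text{for }|s_k|\le\eta.\tag{D.4}
$$

The hard problem is $f_k=f_k^0+\mathbf 1_{\{k=\ell\}}G_\ell$ for $k=1,2,3$, where

$$
f_1^0=\frac{s_2}2+\tau AP_0^2Q'(x')+A\eta^2\Big(Q''(u'')-\sum_{h>h_0}V^h(u)\Big).
$$

**Smoothness.** Put $\varpi_h=(8/9)^h$ and $\varpi_*=1$. For $0\le j\le4$ and small $\epsilon$,

$$
\|\nabla^jG_{k,h}\|\le CA\Big(\prod_{i=2}^k\mu_i\Big)\varpi_h(\eta r_h)^{k+1-j}.\tag{D.5}
$$

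For $k=1$ and $h\le h_0$, this is Lemma D.1(b). For $k=1$ and $h=*$, it follows because $\chi(\|\cdot\|^2/2)$ has bounded derivatives and $\|\nabla^2Q'\|\le1$. The induction step uses the Leibniz rule. The square term contributes $\mathcal O(\eta^{2k-j})$, which is absorbed because $2k>k+1$.

Since $\sum_h\varpi_h\le10$, we obtain $\|\nabla^{\ell+1}G_\ell\|\le Cc_0$. All lower-order derivatives of $G_\ell$ are $\mathcal O(\eta)$. Lemma D.1(b) and (D.3) also give $\|\nabla^2f_1^0\|\le1/4+Cc_0$. In $f_1^0$, only $V^{h_0+1}$ depends on $\zeta$, so $\|\nabla_{(y,z)}f_1^0\|\le1/2+\mathcal O(\eta)$. Choosing first $c_0$ and then $\epsilon$ small gives Assumption 3.1.

**The exact responses.** For small $\epsilon$, we have $|2G_{k-1}|<\eta$ for $2\le k\le\ell$. If $\ell=3$, the Hessian of $G_3$ is $\mathcal O(\eta^2)$, so $f_3$ is $1/\kappa_z$-strongly convex in $z$. By (D.4), its minimizer is (D.1) with $s_3$ replaced by $2G_2$.

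For both $\ell=2$ and $\ell=3$, it follows that $\bar f=\bar f^0+G_2$, with $(\zeta,s_2)=b(y',y_0)/4$. The added Hessian is $\mathcal O(\eta)$, so $\bar f$ is $1/\kappa_y$-strongly convex in $y$. Since $y_0^2/(2a)=\mu_2s_2^2$, identity (D.4) shows that the optimal $y'$ is unchanged and that $s_2=2G_1$.

For each of the three values of $\ell$, we conclude that

$$
f(x)=A\eta^2\big(-V+D^2\chi(Q'/D^2)+Q''\big)(u(x))+\tau AP_0^2Q'(x'),\tag{D.6}
$$

where $u(x)=(\zeta(x'),x'')/\eta$ does not depend on $\pi$. In particular, $f(0)\le0$ and $f\ge-\Delta$. Also, $\|p(0)\|=\mathcal O(\eta^2)\le1$. This verifies Assumption 3.2.

**Lemma D.2.** One can choose $D=\mathcal O(1)$, and then $B$ independently of $d$ and $\pi$, so that for small $\epsilon$,

$$
t_{\rm root}(u(x))<2\quad\Longrightarrow\quad\|\nabla f(x)\|\ge4\epsilon.
$$

**Proof.** By Lemma D.1(b), $\|\nabla_{u'}V\|\le C(4/3)^{h_0}=\mathcal O(1)$ and $\|\nabla V\|\le C(4/3)^n$, independently of $B,D,d$.

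If $\|x'\|\ge1/(ab^4)$, the $x'$ gradient of the first term of (D.6) is $\mathcal O(\eta)$. That of the second has norm at least $\tau AP_0^2(7/9)^{h_0}/(ab^4)$. The conclusion follows for small $\epsilon$.

Otherwise, (D.2) gives $f=A\eta^2\Psi(u)$ near $x$, where

$$
\Psi=-V+D^2\chi(Q'/D^2)+\tau Q'+Q''.
$$

As $A\eta P_0=4\epsilon$, it suffices to show that $\|\nabla_{u'}\Psi\|\ge1$ or $\|\nabla_{u''}\Psi\|\ge P_0$.

*Case 1: $Q'\ge D^2$.* The derivative of $\Psi$ along $u'/\|u'\|$ is at least

$$
2\tau Q'/\|u'\|-\|\nabla_{u'}V\|\ge\tau D(7/9)^{h_0/2}-C(4/3)^{h_0}.
$$

Fix $D=\mathcal O(1)$ so that this is at least one.

*Case 2: $Q'<D^2$ and $\|u_h\|\ge Br_h$ for some $h$.* For large $B$, the first condition forces $h>h_0$. Then $\|\nabla_{u_h}\Psi\|\ge B-C(4/3)^n$, which is at least $P_0$ for large $B$.

*Case 3: $Q'<D^2$ and $\|u_h\|<Br_h$ for all $h$.* For a node $w$ of height $h$,

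$$
\frac{\partial\Psi}{\partial u_{h,\pi(w)}}=\frac1{r_h}\Big(k_h\rho_ht_w-\frac{\partial V}{\partial t_w}\Big),\qquad k_h\in\{1,1+\tau\}\subset[1,3/2].
$$

Choose $w$ with $t_w<-1$ if there is one, and otherwise take the node from Lemma D.1(a). In either case, the derivative is at most $-\rho_h/r_h=-(7/6)^h$. Its magnitude is at least one, and by (D.3) it is at least $P_0$ when $h>h_0$. $\square$

### D.4 Proof of Theorem 3.2

**The oracle.** Construct $f_\ell^\flat$ in the same way as $f_\ell$, but with $V^0$ replaced by zero. Only the piece $G_{\ell,0}$ changes, and both versions of it obey (D.5). Hence, for an absolute constant $C_2$,

$$
\|\nabla^j(f_\ell-f_\ell^\flat)\|\le C_2\eta^{e_\ell/2}\qquad(1\le j\le q_\ell).
$$

Set $\varrho=C_2^2\eta^{e_\ell}/\sigma_\ell^2$, which is at most one for small $\epsilon$. Each call to level $\ell$ tosses a fresh coin $\mathsf b\sim\mathrm{Bernoulli}(\varrho)$ and returns the requested derivative of

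$$
f_\ell^\flat+(\mathsf b/\varrho)(f_\ell-f_\ell^\flat).
$$

This oracle satisfies Assumption 3.3. The other two levels answer exactly.

**Information revealed.** Draw $\pi$ uniformly at random. After $S$ successful tosses, call a node *released* if it precedes the $(S+1)$st leaf. All nodes are released once $S\ge2^n$. Call a query *lucky* if $t_v>1/4$ at that query for some node not released before the call. We apply the same definition to $u(\hat x)$ at termination.

Consider an ideal run in which each answer is computed with $t_v$ replaced by zero for all nodes that remain unreleased after the current toss, if there is one. By Lemma D.1(c), the real and ideal runs agree until the first lucky query.

In the ideal run, the history depends on $\pi$ only through its released values. Given these values and the history, each unreleased $\pi(v)$ is uniform on at least $d-2^n$ coordinates. The vector from which $t_v$ is read has norm at most $\sqrt2B$, so at most $32B^2$ of its coordinates exceed $1/4$. The probability that some query or the output is lucky is therefore at most

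$$
(N+1)\,2^{n+1}\,\frac{32B^2}{d-2^n}.
$$

Choose $d$ so that this is at most $1/4$.

**Counting successes.** Let $N_\ell$ be the number of calls to level $\ell$ in the real run. Each coin is independent of the decision to toss it, so the final number of successes has mean $\varrho\,\mathbb EN_\ell$.

Suppose that $\mathbb EN_\ell\le2^n/(4\varrho)$, where the expectation includes $\pi$. Then the root is released with probability at most $1/4$. With probability at least $1/2$, the root is unreleased and the output is not lucky. Lemma D.2 then gives $\mathbb E\|\nabla f(\hat x)\|\ge2\epsilon$, contradicting the guarantee of the algorithm. Consequently, for some $\pi$,

$$
\mathbb EN_\ell>\frac{2^n}{4\varrho}\ge c\,\frac{\Delta\sigma_\ell^2}{A\eta^{e_\ell+2}}
=c\,\frac{\Delta\sigma_\ell^2}{A}\Big(\frac{AP_0}{4\epsilon}\Big)^{e_\ell+2}.
$$

Since $A\ge cW_\ell$ and $P_0\ge cP$, the right-hand side is at least an absolute constant times $\mathcal N_\ell$. $\square$

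### D.5 Proof of Corollary 3.3

The upper bound is Lemma A.2. For the lower bound, take the problem above with $\ell=3$, and choose a coordinate of block zero of $x'$ that is not assigned to any leaf. By (D.2) and (D.6), the second derivative of $f$ along this coordinate at the origin is $(1+\tau)AP_0^2\ge c\kappa_y^3\kappa_z^{10}$. $\square$
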